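# A Short Proof of Faster Rates in Regression via Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the recovery of a piecewise constant function on $[0,1]^d$ from $n$ noisy point samples. With locations fixed in advance, the worst-case squared error cannot decay faster than $n^{-1/d}$. Castro, Willett and Nowak proved that, for cusp-free boundaries, two steps of active sampling give the rate $(n/\log n)^{-1/(d-1+1/d)}$, and that further steps give $n^{-1/(d-1+\epsilon)}$ for any $\epsilon>0$. We give an elementary proof of these rates, with the same numbers of steps. It rests on a test for whether a function is constant on a cell, and the only concentration inequality it needs is the Gaussian tail bound. The proof makes no assumption about cusps and is uniform over the class. With a logarithmic number of steps it also gives the minimax rate $n^{-1/(d-1)}$, up to a constant for $d\ge3$ and up to logarithmic factors for $d=2$.

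## 1 Introduction

A piecewise constant function is hard to estimate only near its discontinuities. A learner who chooses sample locations after seeing earlier observations should therefore do better than one who commits to them at the outset. The main theorem of Castro, Willett and Nowak [4, Theorems 11 and 12] confirms this: active sampling replaces the dimension $d$ in the rate of convergence by a number arbitrarily close to $d-1$, the dimension of the boundary.

Their proof, the only one we know of, locates the boundary with a penalized least squares tree and then resamples the deepest leaves. It requires an oracle inequality, a prefix code for quantized trees, $d+1$ shifted partitions, an auxiliary observation model, and a chi-square bound on the size of the selected tree. It also requires the boundary to be cusp-free, so that every piece of it can be detected. The authors conjectured that a different algorithm could reach the minimax rate without this condition.

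Our proof does not need the boundary to be detected. We test each dyadic cell for constancy, split it if the test rejects, and otherwise assign it a constant value. The expected error from accepting a cell is small for *every* bounded function, so a missed piece of boundary needs no separate treatment. What remains is to count cells and sum geometric series. None of the tools listed above is used, and the conjecture follows as well. Our estimator differs from that of [4]: we prove their rates, in their model and with their numbers of steps, and make no new claim about their pruned trees.

Several ingredients have precedents. Dyadic partitions, the count of boundary cells, and the sharing of a step's budget among the selected cells come from [4]. Top-down refinement is standard in active classification [11, 12]. Measuring a few random points accurately and many points roughly is Levin's economical work investment strategy [10, 5]; see [9, Section 9.2] for a related procedure for infinite-armed bandits. Allocations proportional to $1/i$ appear in bandit problems and optimization [1, 2]. In regression, Bull [3] obtains faster sup-norm rates in one dimension, under a detectability condition. Our contribution is to use such an allocation to bound the squared error of an accepted cell directly.

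Section 2 sets up the model and Section 3 recalls the known bounds. Section 4 gives the test, the strategy and the main theorem, and Section 5 closes with some questions. Complete proofs are in the appendices.

## 2 Problem Statement

Throughout, $d\ge2$ and $f:[0,1]^d\to\mathbb R$ is unknown. We use the active learning model of [4].

**(A1)** We observe $Y_t=f(X_t)+W_t$ for $t=1,\dots,n$.

**(A2)** Each $W_t$ is $N(0,\sigma^2)$, with $\sigma>0$, and is independent of $X_t$ and of the past.

**(A3)** The learner chooses $X_t\in[0,1]^d$, possibly at random, using only the earlier locations and observations.

In particular, a location may be sampled more than once. A strategy has *$k$ steps* if its samples are taken in $k$ batches, and all locations in a batch are chosen before any of them is observed. It suffices to use at most $n$ samples, since extra ones can be ignored. The risk of an estimator $\hat f_n$ is $\mathbb E\|\hat f_n-f\|^2$, where $\|\cdot\|$ is the norm of $L_2([0,1]^d)$.

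**Definition 1.** *The class $\mathrm{PC}(\beta,M)$ of **piecewise constant** functions consists of all $f$ with $|f|\le M$ that are locally constant outside a set $B(f)$ with the following property: for every $0<\rho\le1$, at most $\beta\rho^{-(d-1)}$ closed balls of diameter $\rho$ suffice to cover $B(f)$.*

A *cell at depth $j$* is one of the $2^{dj}$ dyadic cubes of side $2^{-j}$ that partition $[0,1]^d$. Cells are half-open, except along the upper faces of the unit cube. Each cell has $2^d$ *children* at the next depth.

Cells are connected, so $f$ is constant on any cell that misses $B(f)$. A ball of diameter $2^{-j}$ meets at most $2^d$ cells at depth $j$. Hence, for $f\in\mathrm{PC}(\beta,M)$,

$$
\#\{\text{cells at depth } j \text{ on which } f \text{ is not constant}\}\le 2^d\beta\,2^{(d-1)j}. \tag{1}
$$

We use no other property of the boundary.

## 3 Fundamental Limits - Known Bounds

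The results in this section serve only for comparison. None of them is used in our proofs.

Let $\beta$ be large enough that $\mathrm{PC}(\beta,M)$ contains the functions equal to $M$ below, and $-M$ above, the graph of a 1-Lipschitz function. Then, for large $n$, the maximal risk is at least $cn^{-1/d}$ for every passive strategy [8], and at least $cn^{-1/(d-1)}$ for every active strategy [6] (see also [7] and [4, Section 3]). The upper bounds that we reprove are the following.

**Theorem 1 (Castro, Willett and Nowak, 2005).** *There is a two-step strategy whose risk is at most*

$$
C\left(\frac{\log n}{n}\right)^{\frac1{d-1+1/d}}
$$

*for every $f\in\mathrm{PC}(\beta,M)$ satisfying the cusp-free condition (A4) of [4]. For every $\epsilon>0$ there is a strategy, with a number of steps independent of $n$, whose risk for such $f$ is at most $Cn^{-1/(d-1+\epsilon)}$. The constants may depend on $f$.*

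For three steps, [4] gives $\epsilon=1/((d-1)^2+d)$ in the polynomial rate.

## 4 Learning Strategies

Dividing the observations by $M$, we assume in all constructions and proofs that $M=1$.

### 4.1 Testing a Single Cell

Given a cell $A$ and a real number $m>0$, the test $T(A,m)$ returns a value $c_A\in[-1,1]$ and either accepts or rejects $A$. If $m<1$, it takes no samples, sets $c_A=0$ and accepts. Otherwise it proceeds as follows, with $L=2\sigma^2\log(2\cdot4^dm)$.

**Sampling:** For each integer $1\le i\le m$, draw an independent uniform point $U_i\in A$. Sample it $\lceil Lm/i\rceil$ times, and let $\bar Y_i$ be the average of these observations.

**Decision:** Let $c_A$ be the point of $[-1,1]$ nearest to $\bar Y_1$. Reject if

$$
|\bar Y_i-c_A|>2\sqrt{i/m}\quad\text{for some } 2\le i\le m,
$$

and accept otherwise.

The early points are measured accurately, and reveal small deviations from $c_A$ that are spread over much of the cell. The later points are cheap and numerous, and reveal large deviations on small sets.

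**Lemma 1.** *Let $f:A\to[-1,1]$ be measurable and let $m>0$.*

*(a) The test takes at most $C_0\,m\log^2(2+m)$ samples, where $C_0=C_0(d,\sigma)$.*

*(b) If $f$ is constant on $A$, the test rejects with probability at most $4^{-d}$.*

*(c) Whether or not $f$ is constant,*

$$
\mathbb E\left[\mathbf 1\{A\text{ is accepted}\}\int_A(f-c_A)^2\right]\le\frac{18\operatorname{vol}(A)}{m}.
$$

Appendix A contains the proof.

### 4.2 The Active Learning Strategy

Fix integers $0=J_0\le J_1\le\dots\le J_k=J$ with $J\ge1$, and positive numbers $m_1,\dots,m_J$ with $m_J=1$. Step $r$ handles the depths $J_{r-1}<j\le J_r$. For these depths we write $a(j)=J_{r-1}$.

**Growing the tree:** Begin by splitting the unit cube. A cell is *visited* if its parent was split. Let $S_j$ be the number of cells split at depth $j$, so that $S_0=1$, and put

$$
b_j=1+2^{-(d-1)j}S_j .
$$

For $j=1,\dots,J$, apply the test $T(A,\,m_j/b_{a(j)})$ to each visited cell $A$ at depth $j$. If it rejects, split $A$. If it accepts, set $\hat f_n=c_A$ on $A$. No test at depth $J$ can reject, because its parameter is at most 1. Thus $\hat f_n$ is defined everywhere.

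**Collecting the samples:** When step $r$ begins, the tree is known down to depth $J_{r-1}$, and hence so are the test parameters for this step. In one batch, collect the test samples for all descendants, down to depth $J_r$, of the cells split at depth $J_{r-1}$. Every test has its own points and observations. Samples for cells that are never visited are ignored.

Dividing by $b_{a(j)}$ reduces the effort per cell when many cells were split. This enforces the budget on every run, without knowledge of $\beta$.

**Lemma 2.** *The strategy always takes at most*

$$
C_0\sum_{j=1}^J2^{dj-a(j)}\,m_j\log^2(2+m_j) \tag{2}
$$

*samples. For every $f\in\mathrm{PC}(\beta,1)$,*

$$
\mathbb E\|\hat f_n-f\|^2\le36\,(2+2^{d+1}\beta)^2\sum_{j=1}^J\frac{2^{-j}}{m_j}. \tag{3}
$$

This is proved in Appendix B. Choosing the parameters, as we do in Appendix C, gives the main result.

**Theorem 2 (Main Active Learning Theorem).** *Let $d\ge2$ and $n\ge2$. There are strategies, not depending on $\beta$, that take at most $n$ samples and whose maximal risk $R_n=\sup_{f\in\mathrm{PC}(\beta,M)}\mathbb E\|\hat f_n-f\|^2$ is bounded as follows.*

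*(i) With two steps,*

$$
R_n\le C\left(\frac{(\log n)^{2/d}}{n}\right)^{\frac1{d-1+1/d}}.
$$

*(ii) With $k$ steps, for any fixed $k\ge1$,*

$$
R_n\le C\left(\frac{\log^2n}{n}\right)^{\frac1{d-1+\epsilon_k}},\qquad \epsilon_k=\frac1{1+(d-1)+\dots+(d-1)^{k-1}}.
$$

*(iii) With $O(\log n)$ steps, $R_n\le Cn^{-1/(d-1)}$ if $d\ge3$, and $R_n\le C(\log n)^4/n$ if $d=2$.*

*The constant $C$ depends only on $d,\beta,M,\sigma$ and, in (ii), on $k$.*

Since $2/d\le1$, part (i) implies the two-step bound of Theorem 1, including its logarithmic factor. Since $\epsilon_k\le1/k$, part (ii) implies the multi-step bound, and $\epsilon_3$ is the three-step value of [4]. Part (iii) matches the active lower bound of Section 3, up to a constant when $d\ge3$ and up to logarithmic factors when $d=2$.

**Remark:** *The noise distribution enters only through inequality (4) below. Suppose the noise variables are independent and centered, have variance at most $\sigma^2$, and satisfy Bernstein's moment condition with constant $h$. Then Bernstein's inequality gives (4) once $\sigma^2$ is replaced by $\sigma^2+h$ in $L$. Theorem 2 therefore also covers this wider noise model, which is mentioned in [4].*

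## 5 Final Remarks and Open Questions

The faster rates come from two facts. Only $O(2^{(d-1)j})$ cells at depth $j$ are non-constant, and about $m$ samples, up to logarithms, suffice either to reject a cell or to fit it with mean squared error $O(1/m)$. The shape of the boundary and the size of the jumps play no part.

We do not know whether a logarithmic factor is necessary when $d=2$, or whether $\epsilon_k$ is the best exponent attainable in $k\ge2$ steps. We have not treated the piecewise smooth class of [4]. A natural approach there is to replace $c_A$ by a fitted polynomial.

## A Proof of Lemma 1

For $m<1$ all three claims are immediate, since $\int_Af^2\le\operatorname{vol}(A)$. Let $m\ge1$. Given $U_i$, the error $\bar Y_i-f(U_i)$ is centered Gaussian with variance at most $\sigma^2i/(Lm)$. Therefore

$$
\Pr\left(|\bar Y_i-f(U_i)|>\sqrt{i/m}\ \middle|\ U_i\right)\le2e^{-L/(2\sigma^2)}=\frac{4^{-d}}m\le\frac12. \tag{4}
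$$

(a) The number of samples is $\sum_{i\le m}\lceil Lm/i\rceil\le m+Lm(1+\log m)$.

(b) Let $f\equiv\theta$ on $A$. By (4) and a union bound, with probability at least $1-4^{-d}$ we have $|\bar Y_i-\theta|\le\sqrt{i/m}$ for all $i$. In that case $|c_A-\theta|\le\sqrt{1/m}$ too, and the test accepts.

(c) Condition on $c_A$, which is independent of the pairs $(U_i,\bar Y_i)$ with $i\ge2$. For an independent uniform point $U\in A$, put

$$
Z=\frac m9\,\bigl(f(U)-c_A\bigr)^2,\qquad z=\mathbb E[Z\mid c_A]=\frac{m}{9\operatorname{vol}(A)}\int_A(f-c_A)^2 .
$$

An index $i\ge2$ causes rejection whenever $|f(U_i)-c_A|>3\sqrt{i/m}$ and $|\bar Y_i-f(U_i)|\le\sqrt{i/m}$. Given $c_A$, these events are independent for different $i$, and by (4) the $i$th has probability at least $\frac12\Pr(Z>i\mid c_A)$.

Since $Z\le m$, we have $\sum_{2\le i\le m}\mathbf 1\{Z>i\}\ge Z-2$. Using $1-x\le e^{-x}$, we obtain

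$$
\Pr(A\text{ is accepted}\mid c_A)\le\exp\Bigl(-\frac12\sum_{2\le i\le m}\Pr(Z>i\mid c_A)\Bigr)\le e^{1-z/2}.
$$

The expectation in (c) is thus at most $\frac{9\operatorname{vol}(A)}m\,\mathbb E[z\,e^{1-z/2}]$, and $ze^{1-z/2}\le2$ for all $z\ge0$. □

## B Proof of Lemma 2

**Number of samples.** Fix $j$ and write $a=a(j)$. Samples are collected for $2^{d(j-a)}S_a$ cells at depth $j$. By Lemma 1(a), each of them takes at most $C_0(m_j/b_a)\log^2(2+m_j)$ samples. Since $S_a/b_a\le2^{(d-1)a}$, summing over $j$ gives (2).

**Number of splits.** Let $\mathcal H_{j-1}$ be the $\sigma$-field generated by the data of all tests at depths less than $j$. It determines $b_{a(j)}$ and the $2^dS_{j-1}$ visited cells at depth $j$. The tests of these cells use fresh points and fresh noise, so Lemma 1 applies to them conditionally on $\mathcal H_{j-1}$.

Let $F_j$ count the cells at depth $j$ that are split although $f$ is constant on them. Then $F_j\le2^dS_{j-1}$, and Lemma 1(b) gives $\mathbb E[F_j\mid\mathcal H_{j-1}]\le2^{-d}S_{j-1}$. Hence

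$$
\mathbb E[F_j^2]\le\mathbb E[2^dS_{j-1}F_j]\le\mathbb E[S_{j-1}^2].
$$

By (1), $S_j\le2^d\beta\,2^{(d-1)j}+F_j$. Minkowski's inequality now gives

$$
\sqrt{\mathbb E[S_j^2]}\le2^d\beta\,2^{(d-1)j}+\sqrt{\mathbb E[S_{j-1}^2]}\le\dots\le2^{d+1}\beta\,2^{(d-1)j}+1,
$$

where we used $S_0=1$ and $d\ge2$. Consequently,

$$
\mathbb E[b_j^2]\le(2+2^{d+1}\beta)^2\qquad\text{for } 0\le j\le J. \tag{5}
$$

**Risk.** The cells that are visited and accepted partition $[0,1]^d$. By Lemma 1(c), the contribution to $\|\hat f_n-f\|^2$ of those at depth $j$ has conditional expectation, given $\mathcal H_{j-1}$, at most

$$
2^dS_{j-1}\cdot\frac{18\cdot2^{-dj}\,b_{a(j)}}{m_j}\le36\,b_{j-1}\,b_{a(j)}\,\frac{2^{-j}}{m_j}.
$$

Take expectations, apply the Cauchy–Schwarz inequality and (5), and sum over $j$. This gives (3). □

## C Proof of Theorem 2

In each case below we bound the number of samples by $C'J^p2^{\gamma J}$, for some $p\ge0$ and $\gamma>0$, with $C'$ independent of $J$ and $\beta$. We then take the largest $J\ge1$ for which this bound is at most $n$. This gives $J=O(\log n)$ and, by maximality,

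$$
2^{-J}=O\bigl(((\log n)^p/n)^{1/\gamma}\bigr). \tag{6}
$$

For the finitely many $n$ that admit no such $J$, take $\hat f_n=0$.

Except in the last case, choose

$$
m_j=2^{J-J_r}\,3^{u},\qquad u=J_r-j,\qquad J_{r-1}<j\le J_r .
$$

Then $\log(2+m_j)\le(1+J-J_r)(1+u)\log3$, and

$$
\frac{2^{-j}}{m_j}=2^{-J}\Bigl(\frac23\Bigr)^u,\qquad 2^{dj-a(j)}m_j=2^{J+(d-1)J_r-J_{r-1}}\Bigl(\frac3{2^d}\Bigr)^u .
$$

As $3<2^d$, the resulting sums over $u$ converge. Lemma 2 gives, with constants independent of $k$,

$$
R_n=O(k2^{-J}),\qquad \#\text{samples}=O\Bigl(\sum_{r=1}^k(1+J-J_r)^2\,2^{J+(d-1)J_r-J_{r-1}}\Bigr). \tag{7}
$$

(i) Take $k=2$ and $J_1=\lceil((d-1)J-2\log_2J)/d\rceil$, which lies in $[0,J]$. By (7), the number of samples is

$$
O\bigl(J^22^{J+(d-1)J_1}+2^{dJ-J_1}\bigr)=O\bigl(J^{2/d}\,2^{(d-1+1/d)J}\bigr).
$$

The risk is $O(2^{-J})$, and (6) gives the claim.

(ii) Let $s_r=\sum_{i=1}^r(d-1)^{-i}$, so that $(d-1)s_r-s_{r-1}=1$ and $1+1/s_k=d-1+\epsilon_k$. Take $J_r=\lceil Js_r/s_k\rceil$. Then

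$$
J+(d-1)J_r-J_{r-1}\le(d-1+\epsilon_k)J+d-1 .
$$

By (7), the number of samples is $O(kJ^22^{(d-1+\epsilon_k)J})$ and the risk is $O(k2^{-J})$. Apply (6).

(iii) Take $k=J$ and $J_r=r$. For $d=2$, (7) gives $O(J^32^J)$ samples and risk $O(J2^{-J})$, which is $O((\log n)^4/n)$ by (6).

For $d\ge3$, choose $m_j=3^{J-j}$ instead. By (3) the risk is $O\bigl(2^{-J}\sum_{u\ge0}(2/3)^u\bigr)=O(2^{-J})$. By (2) the number of samples is

$$
O\Bigl(2^{(d-1)J}\sum_{u\ge0}(1+u)^2\Bigl(\frac3{2^{d-1}}\Bigr)^u\Bigr)=O\bigl(2^{(d-1)J}\bigr).
$$

Applying (6) with $p=0$ and $\gamma=d-1$ completes the proof. □
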